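# TYPICAL PERIODICITY OF OPTIMAL CONTROLS FOR CONTRACTING DISCRETE-TIME SYSTEMS WITH FINITELY MANY DECISIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted autonomous optimal control problems on infinite horizon with a finite control set, for which the local maximum principle is void. The dynamics is assumed to be contracting and invertible, and to satisfy an exponential separation condition on periodic trajectories. The last condition holds for affine systems with algebraic coefficients and for a dense set of smooth systems. We prove that for an open, dense and prevalent set of $C^r$ payoffs, $1\le r<\infty$, weakly overtaking optimal controls exist and all of them end in the same cycle of decisions. Finitely many controls then solve the problem for all initial states. The state dimension is arbitrary, and different histories of decisions may lead to the same state.

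*2020 Mathematics Subject Classification.* 49N20, 93C55, 37A99.

*Key words and phrases.* Discrete-time control systems, finite control set, weakly overtaking optimality, periodic turnpike, prevalence.

## 1. Introduction

Many decisions in economics and engineering are indivisible. A campaign is launched or not, a generator is on or off, a power converter has a few switch positions. When such decisions are repeated without a terminal time, the basic question is whether the best plan settles into a cycle. Periodicity of the optimal regime is, for instance, a hypothesis in results on economic Model Predictive Control (see M. A. Müller and L. Grüne [14]). It can fail even for scalar linear systems, so the most one can expect is that it is typical.

We consider the problem

$$\sum_{k=0}^\infty g(x_k,u_k)\to\max,\qquad x_{k+1}=f(x_k,u_k),\quad u_k\in U,$$

where $x_k\in\mathbb R^n$ and $U$ is finite. The sum usually diverges, and optimality is meant in the weakly overtaking sense.

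S. M. Aseev, M. I. Krastanov and V. M. Veliov [1] proved a maximum principle for this notion of optimality and for arbitrary control sets. Assuming that the effect of a disturbance of the state is summable, they identified the adjoint sequence as

$$\psi_k=\sum_{j=k}^\infty g'_x(x_j,u_j)\,f'_x(x_{j-1},u_{j-1})\cdots f'_x(x_k,u_k).\tag{1.1}$$

This formula remains meaningful when $U$ is finite. Their maximum condition, however, involves the tangent cone to $U$, and is then satisfied by every process. Our aim is to describe the optimal controls in this case.

The closest results belong to ergodic optimization, where averages are maximized along the orbits of an expanding or hyperbolic map. B. R. Hunt, E. Ott and G. Yuan [10, 16] conjectured that the optimal orbit is typically periodic. G. Contreras [4] proved this for expanding maps and generic Lipschitz payoffs. W. Huang, Z. Lian, X. Ma, L. Xu and Y. Zhang [9] included hyperbolic maps and $C^1$ payoffs. Probabilistic versions for the full shift are given in [2, 5]; see [7] for recent progress. For $C^r$ payoffs, R. Gao, W. Shen and R. Zhang [6] settled the case of analytic, and of generic, expanding maps of the circle. Generic piecewise contractions are also known to have periodic attractors [12]. There the closed-loop map is perturbed freely, whereas ours is dictated by optimality.

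A contracting control system is the time reversal of an expanding map when the maps $f(\cdot,u)$ have disjoint images. This is a severe restriction. For $x_{k+1}=Ax_k+Bu_k$ on a set of positive volume it is impossible once $|U|\,|\det A|>1$, hence whenever the dynamics is slow. If the images overlap, trajectories merge as well as split, and the state no longer records the past decisions. Viewed as functions of the history, the payoffs then lie in a proper closed subspace, about which genericity theorems on the shift say nothing. We know of no earlier theorem on typical periodicity for smooth undiscounted problems with overlaps.

In this paper we prove such a theorem for invertible contracting systems in any dimension. We assume that distinct states on a trajectory of period $\ell$ are at least $e^{-C\ell}$ apart, a variant of the separation condition of M. Hochman [8]. Exact overlaps are allowed. For almost every smooth perturbation of any Lipschitz payoff, all optimal controls end in one cycle. If the smooth dynamics may be perturbed too, the conclusion holds on an open and dense set of problems, with no separation assumption. We make no claim about a fixed finite-dimensional class of payoffs, such as the quadratic ones.

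The proof shows that an aperiodic optimum forces a short loop of optimal trajectories, traversed partly backwards in time, along which the payoff almost cancels. This is a linear relation between finite-difference versions of the adjoint vectors (1.1), and a typical payoff satisfies no such relation. Several ingredients come from earlier work. Random series of perturbations were used in [2, 5, 6]. I. D. Morris [13] derived zero entropy from the approximation theorem of X. Bressaud and A. Quas [3]. The repeated cutting of a cycle in Step 5 is borrowed from [9], and the plan of combining zero entropy with transversality appears in [6]. Overlaps are handled by the exclusion of reduced loops in Steps 2 and 3, and by the unfolding onto a tree in Steps 6 and 7.

Section 2 contains the formulation of the problem, the main theorem, its consequences and a discussion of the assumptions. Section 3 gives two examples.

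## 2. The discrete-time control problem

Let $X\subset\mathbb R^n$ be nonempty and compact, let $U$ be a finite set of *decisions*, and put $Z=X\times U$. Let $f:Z\to X$ and $g:Z\to\mathbb R$ be Lipschitz in $x$. A *process* is a sequence $\mathbf z$ of pairs $z_k=(x_k,u_k)\in Z$ with

$$x_{k+1}=f(x_k,u_k).\tag{2.1}$$

We write $J^\omega(\mathbf z)=\sum_{k=0}^\omega g(z_k)$ and $s(x,u)=x$.

**Definition 2.1.** A process $\mathbf z^*$ is *weakly overtaking optimal* if $\liminf_{\omega\to\infty}(J^\omega(\mathbf z)-J^\omega(\mathbf z^*))\le0$ for every process $\mathbf z$ with the same initial state.

Throughout, $C$ and $c$ denote positive constants whose values may change.

**Assumption A1.** There is $\lambda'<1$ such that $|x_k-x_k'|\le C\lambda'^k|x_0-x_0'|$ for any two processes with the same control.

**Assumption A2.** $|f(x,u)-f(x',u)|\ge c|x-x'|$ for all $x,x'\in X$ and $u\in U$.

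**Assumption A3.** Any two distinct states of a periodic process of period $\ell$ are at distance at least $e^{-C\ell}$, with $C$ independent of the process.

A1 is a uniform counterpart of Assumption A in [1], and A2 is a global form of the invertibility considered there. We return to A3 in Lemma 2.5.

Fix $\lambda\in(\lambda',1)$ and put $d(x_0,x_0')=c\sup\lambda^{-k}|x_k-x_k'|$. The supremum is over all $k$ and all common controls, and $c$ is chosen so that $\operatorname{diam}X\le\lambda$. This metric is equivalent to the Euclidean one. Extend it to $Z$ by placing pairs with different decisions at distance 1. Then

$$d(f(z),f(z'))\le\lambda\,d(z,z').\tag{2.2}$$

Under A2 there is also $\lambda_0>0$ with $d(f(z),f(z'))\ge\lambda_0d(z,z')$ whenever the decisions agree.

There is a unique number $\beta=\beta(g)$ for which the equation

$$\beta+h(x)=\max_{u\in U}\,[g(x,u)+h(f(x,u))]\tag{2.3}$$

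has a continuous solution $h$. Indeed, the discounted value functions are equi-Lipschitz by (2.2), and a solution is obtained by normalizing them and letting the discount factor tend to 1. Iterating (2.3) shows that $\operatorname{Lip}h\le\operatorname{Lip}g/(1-\lambda)$ for every continuous solution, and that $\beta=\lim_\omega\max J^\omega/\omega$. Thus $\beta$ is convex in $g$ and 1-Lipschitz in the uniform norm. Given $h$, define $\Delta\ge0$ by

$$g=\beta+h\circ s-h\circ f-\Delta.\tag{2.4}$$

From every state there starts a process along which $\Delta=0$.

Each $\mathbf u\in U^{\mathbb Z}$ is the control of exactly one two-sided process $z_k(\mathbf u)$. If $\mathbf u$ and $\mathbf u'$ agree on $[k-N,k]$, then $d(z_k(\mathbf u),z_k(\mathbf u'))\le\lambda^N$. Put

$$\Omega=\{\mathbf u:\ \Delta(z_k(\mathbf u))=0\text{ for all }k\in\mathbb Z\},\qquad\Lambda=\{z_0(\mathbf u):\mathbf u\in\Omega\}.$$

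Then $\Omega$ is a *subshift*, that is, a nonempty closed shift-invariant set.

**Definition 2.2.** The problem, or the payoff $g$, is *cyclic* if there is a periodic sequence $\mathbf u^*$ such that, for every continuous solution of (2.3), $\Omega$ consists of the shifts of $\mathbf u^*$.

To define the perturbations, fix an integer $r\ge1$ and a closed cube $Q$ containing $X$ in its interior. List the products of a real trigonometric monomial on $Q$ and the indicator of a decision in order of increasing frequency. Let $\varphi_j$ be the $j$-th of them, multiplied by $j^{-r-2}$. Then $\sum\|\varphi_j\|_r<\infty$, where $\|\cdot\|_r$ is the norm of $C^r(Q\times U)$.

**Theorem 2.3.** *Let A1–A3 hold, let $g_0:Z\to\mathbb R$ be Lipschitz, and let $t_1,t_2,\dots$ be independent and uniformly distributed in $[-1,1]$. Then the payoff $g=g_0+\sum_jt_j\varphi_j$ is cyclic with probability one.*

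*Proof.* Put $q=n(r+6)$ and $K=2q+6$. A *test function* is a $C^q$ function of $(x,u)$ that is $Q$-periodic in $x$. By the decay of its Fourier coefficients, every test function has an expansion

$$\varphi=\sum_jc_j\varphi_j,\qquad\sum_jj^2|c_j|\le C\|\varphi\|_q.\tag{2.5}$$

For $Y\subset Z$ and small $\eta$, let $\mathbf B(Y;\eta)$ be the $\eta$-neighborhood of $Y$ in $Z$. Mollification gives an *$\eta$-cutoff* of $Y$. This is a test function $0\le\chi\le1$ that equals 1 on $Y$, vanishes on $Z\setminus\mathbf B(Y;\eta)$, and satisfies $\|\chi\|_i\le C\eta^{-i}$ for $i\le q$.

For a signed measure $\zeta$ on $Z$ we write

$$\zeta(\varphi)=\int\varphi\,d\zeta,\qquad\partial\zeta=s_*\zeta-f_*\zeta,\qquad\|\zeta\|_*=\sup_{\|\varphi\|_q\le1}\zeta(\varphi).$$

For a measure $\xi$ of total mass zero, $\|\xi\|$ is the supremum of $\xi(\varphi)$ over 1-Lipschitz functions $\varphi$. A *segment* of a subshift, of length $\ell$, is a sequence $z_0(\mathbf u),\dots,z_{\ell-1}(\mathbf u)$ with $\mathbf u$ in the subshift. We identify it with the sum of the unit masses at its points.

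**Step 1. Two almost sure properties.**

**(P1)** *There are $C$ and a probability measure $\mu$ such that, for every $h$, every probability measure $\nu$ on $\{\Delta=0\}$ and every test function $\varphi$,*

$$|\nu(\varphi)-\mu(\varphi)|\le C\|\varphi\|_q\|\partial\nu\|^{1/2}.$$

Put

$$M_j=\sup_{0<\tau\le1}\tau^{-2}[\beta(g+\tau\varphi_j)+\beta(g-\tau\varphi_j)-2\beta(g)].$$

As a function of $t_j\in\mathbb R$, $\beta$ is convex and its second derivative is a measure of mass at most 2. The number $M_j$ is at most twice the Hardy–Littlewood maximal function of this measure at $t_j$. Hence $\mathbb P(M_j>a)\le C/a$ for all $a>0$, and almost surely $\sup_jM_j/j^2<\infty$.

Let $\mu$ be the law of $z_0$ under some invariant measure on $\Omega$, for some $h$. Then $\partial\mu=0$. Applying (2.4) to $g$ and to $g\pm\tau\varphi_j$, we get for $|\tau|\le1$

$$\beta(g+\tau\varphi_j)\ge\beta(g)+\tau\nu(\varphi_j)-C\|\partial\nu\|,\qquad\beta(g-\tau\varphi_j)\ge\beta(g)-\tau\mu(\varphi_j).$$

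Therefore $\tau(\nu-\mu)(\varphi_j)\le M_j\tau^2+C\|\partial\nu\|$. Take $\tau=\pm\|\partial\nu\|^{1/2}$, or let $\tau\to0$ if $\partial\nu=0$. Then (2.5) gives (P1).

**(P2)** *For every subshift of zero topological entropy and every integer $b\ge1$, the following holds for all large integers $N$. If $\zeta$ is a sum, with signs $\pm$, of at most $b$ of its segments of length at most $N$, and $\|\zeta\|_*\ge e^{-bN}$, then $|\zeta(g)|>e^{-N/b}\|\zeta\|_*$.*

Fix $b$ and a large integer $b'$. Replace each sequence defining a segment by a fixed extension of its block on $[-b'N,N]$. The resulting measure $\zeta'$ satisfies $\|\zeta-\zeta'\|\le e^{-(b+2)N}$. So a violation of (P2) for large $N$ gives $\zeta'\ne0$ with

$$|\zeta'(g)|\le4e^{-N/b}\|\zeta'\|_*.$$

For a fixed $\zeta'$ this event has probability at most $Ce^{-N/b}$, because $|\zeta'(\varphi_j)|\ge c\|\zeta'\|_*$ for some $j$ by (2.5). A subshift of finite type whose entropy is small enough in terms of $b,b'$ produces at most $e^{N/(2b)}$ measures $\zeta'$ for large $N$. The Borel–Cantelli lemma therefore applies to it. There are countably many such subshifts, and every subshift of zero entropy lies in one of them. This proves (P2).

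From now on we fix $g$ satisfying (P1) and (P2), and a solution $h$. Constants may depend on them, but not on the large parameter $N$. By (P1), the law of $z_0$ is $\mu$ under every invariant measure on $\Omega$.

**Step 2. Walks and loops.**

A *walk* of length $m$ is a sequence of steps $(y_i,\varepsilon_i)\in Z\times\{\pm1\}$, $1\le i\le m$. A forward step ($\varepsilon_i=1$) leads from $s(y_i)$ to $f(y_i)$, and a backward step leads from $f(y_i)$ to $s(y_i)$. The distance from the end of one step to the start of the next is a *jump*. We use the following terms.

- A *$\rho$-walk* has all jumps at most $\rho$.
- A *$\rho$-loop* is a nonempty $\rho$-walk that ends within $\rho$ of its start.
- A *$\rho$-cycle* is a $\rho$-loop of forward steps.
- A *turn* is an index $i<m$ with $\varepsilon_i\ne\varepsilon_{i+1}$.
- A walk is *reduced* if $y_i$ and $y_{i+1}$ have different decisions at each turn.

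The *chain* of a walk is $\zeta=\sum\varepsilon_i\delta_{y_i}$. For a loop, $\|\partial\zeta\|$ is at most the sum of the jumps, including the closing one.

Let $\gamma(N)$ be the least length of an $e^{-N}$-cycle with steps in $\Lambda$. The theorem of Bressaud and Quas [3] states that, for any subshift and any $\varepsilon>0$, there is for all large $N$ a periodic sequence of period at most $e^{\varepsilon N}$ all of whose blocks of length $N$ occur in the subshift. Consequently

$$\gamma(N)=e^{o(N)}.\tag{2.6}$$

Let $\mathcal A$ be an $e^{-KN}$-cycle in $\Lambda$ of length $m$, and let $y\in\mathcal A$. Applying (P1) to its normalized chain and to cutoffs gives

$$\mu(Z\setminus\mathbf B(\mathcal A;e^{-N}))\le Ce^{-3N},\qquad\mu(\mathbf B(y;e^{-N}))\ge\frac1m-Ce^{-3N}.\tag{2.7}$$

Call $y\in\Lambda$ *$N$-heavy* if $\mu(\mathbf B(y;e^{-KN}))\ge e^{-N}$. The next two claims hold for large $N$.

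**(a)** *A reduced $e^{-KN}$-loop with $N$-heavy steps, length $m\le\gamma(N)/2$ and at least one turn contains a subwalk that is an $e^{-N}$-loop with fewer turns.*

Let $\zeta$ be its chain. For each step $y_i$, move to $y_i$ a mass $e^{-N}/m$ of $\mu$, taken proportionally from $\mathbf B(y_i;e^{-KN})$. Each of the removed measures is at most $\mu/m$, so the result $\mu'$ is a probability measure. The measure $\nu=\mu'+e^{-N}\zeta/m$ is nonnegative and carried by $\Lambda$. Its mass lies in $[1/2,2]$, and $\|\partial\nu\|\le3e^{-KN}$. Hence (P1) gives

$$|\zeta(\varphi)-\zeta(1)\mu(\varphi)|\le Cme^{N-KN/2}\|\varphi\|_q.$$

Let $i$ be the first turn and let $\varphi$ be an $e^{-N}/4$-cutoff of $y_{i+1}$. The right-hand side is at most $Ce^{-N}$. A process from $\Omega$ needs at least $\gamma(N)$ steps to return to $\mathbf B(y_{i+1};e^{-N}/4)$. Thus $\mu(\varphi)\le1/\gamma(N)$ and $|\zeta(\varphi)|<1$. It follows that some $y_j$ with $j\ne i+1$ lies within $e^{-N}/4$ of $y_{i+1}$.

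If $j>i+1$, take the steps $i+1,\dots,j-1$ when $\varepsilon_j=\varepsilon_{i+1}$, and the steps $i+1,\dots,j$ otherwise. If $j\le i$, then $\varepsilon_j\ne\varepsilon_{i+1}$, and $j\ne i$ because the walk is reduced. In this case take the steps $j+1,\dots,i$. Each choice is the required subwalk.

**(b)** *Suppose two segments of $\Omega$ have $N$-heavy points and lengths at most $\gamma(N)/4$. If their initial states are within $e^{-KN}/2$, and so are the states to which they lead, then they have the same word of decisions.*

Delete their longest common initial word. By (2.2) the initial states remain close. If exactly one remainder is nonempty, it is an $e^{-N}$-cycle shorter than $\gamma(N)$, which is impossible. If both are nonempty, the first one reversed and followed by the second is a reduced loop with one turn. Then (a) again gives a cycle, possibly reversed, that is too short.

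**Step 3. The subshift $\Omega$ has zero entropy.**

By the variational principle [15], it suffices to consider an ergodic measure $P$ on $\Omega$.

Suppose first that $\gamma$ is bounded. By compactness $\Lambda$ contains a $0$-cycle, and a shortest one has distinct states. By (P1) it carries $\mu$. So $P$ is carried by a periodic orbit and has zero entropy.

Suppose now that $\gamma$ is unbounded and $P$ has positive entropy. By (2.7), there are $\gamma(2K^2N)$ balls of radius $e^{-2KN}$ that cover all but $Ce^{-6KN}$ of $\mu$. Discard those of mass less than $e^{-N}$. By (2.6) the loss is at most $e^{-N+o(N)}$. All points of $\Lambda$ in the remaining balls are $N$-heavy.

Put $\ell=\lfloor\gamma(N)/4\rfloor$. With $P$-probability tending to 1, all of $z_0,\dots,z_\ell$ lie in the remaining balls. By (b), the balls containing $z_0$ and $z_\ell$ then determine $u_0,\dots,u_{\ell-1}$. The Shannon–McMillan–Breiman theorem gives

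$$\gamma(2K^2N)\ge e^{c\gamma(N)}$$

for all large $N$. Hence $\log\gamma((2K^2)^j)$ grows faster than any geometric progression in $j$. This contradicts (2.6), so the entropy is zero.

It follows that $\Lambda$ has $e^{-N}/3$-nets with $e^{o(N)}$ points. Let $y=z_0(\mathbf u)$ with $\mathbf u\in\Omega$. By (P1), the forward and backward empirical measures of this process both tend to $\mu$. So $y$ lies on an $e^{-N}/3$-cycle in $\Lambda$. Move its steps to a net containing $y$ and remove repetitions. We obtain an $e^{-N}$-cycle through $y$ of length $e^{o(N)}$. Now (2.7) gives

$$\inf_{y\in\Lambda}\mu(\mathbf B(y;e^{-N}))=e^{-o(N)}.$$

Thus all points of $\Lambda$ are $N$-heavy for large $N$. Using the first inequality in (2.7), and iterating (a), we obtain for large $N$:

**(c)** *Every $e^{-KN}$-cycle in $\Lambda$ is $2e^{-N}$-dense in $\Lambda$. In particular, $\Lambda$ is covered by $\gamma(2KN)$ sets of diameter at most $e^{-N}/2$.*

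**(d)** *For every $k\ge0$, there is no reduced $e^{-K^kN}$-loop in $\Lambda$ with at most $k$ turns and length at most $\gamma(N)/2$.*

So far only A1 has been used.

**Step 4. The growth of $\gamma$.**

Assume from now on that $\Omega$ is not a single periodic orbit. We shall contradict (P2).

**(e)** *If the states of a $\delta/4$-cycle are pairwise at least $\delta$ apart, where $\delta<1$, then some point of $\Lambda$ is farther than $\delta/4$ from the cycle.*

Otherwise, whenever a process from $\Omega$ is within $\delta/4$ of one step of the cycle, its next pair is within $\delta/4$ of the following step. Every sequence in $\Omega$ would then repeat the word of the cycle.

By (2.2), every $\rho$-cycle is within $\rho/(1-\lambda)$, step by step, of the periodic process with the same word. Apply this to an $e^{-2KN}$-cycle in $\Lambda$ of length $\ell=\gamma(2KN)$. The periodic process contains a $0$-cycle with distinct states, which are at least $ce^{-C\ell}$ apart by A3. The corresponding steps in $\Lambda$ form an $e^{-KN}$-cycle. By (c), all of $\Lambda$ lies within $3e^{-N}$ of the $0$-cycle. Now (e) gives $ce^{-C\ell}<12e^{-N}$. Hence

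$$\gamma(N)\ge cN\quad\text{for large }N.\tag{2.8}$$

Put $K_1=10K^4$. We claim that for some $C_0$

$$\gamma(K_1N)\le C_0\gamma(N)\quad\text{for infinitely many integers }N.\tag{2.9}$$

Let $W(\ell)$ be the number of words of length $\ell$ in $\Omega$. By (b) and (c),

$$\sum_{1\le\ell\le\gamma(N)/4}W(\ell)\le\gamma(K_1N)^2,\qquad\text{so}\qquad W(\lfloor\gamma(N)/8\rfloor)\le C\,\frac{\gamma(K_1N)^2}{\gamma(N)}.$$

Also $\gamma(N)\le W(\lceil CN\rceil)$, since two of any $W(\ell)+1$ consecutive instants are preceded by the same word of length $\ell$.

Put $\theta_j=\gamma(K_1^{j+1})/\gamma(K_1^j)$. If (2.9) fails, then $\theta_j\to\infty$ and so $\gamma(K_1^j)/K_1^j\to\infty$. For large $N=K_1^j$, the preceding bounds give

$$\gamma(K_1^3N)\le C\gamma(K_1N)^2/\gamma(N),$$

that is, $\theta_{j+1}\theta_{j+2}\le C\theta_j$. Then $\theta_j$ eventually decreases, a contradiction.

In the rest of the proof, $N$ is a large integer satisfying (2.9), and $\eta=e^{-2KN}$.

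**Step 5. Two cycles.**

By (c) and the pigeonhole principle, some segment $\mathcal B$ of $\Omega$ of length at most $\gamma(K_1N)$ is an $e^{-5K^3N}$-cycle. It is $2e^{-5K^2N}$-dense in $\Lambda$.

Fix an integer $k_0$ with $2^{k_0}>C_0$, and put $\alpha_k=\exp(-4K^2N-N+kN/k_0)$. Start with $\mathcal B$, regarded as an $\alpha_0$-cycle. Whenever the current $\alpha_k$-cycle has two states within $\alpha_{k+1}/2$, cut it there into two $\alpha_{k+1}$-cycles and keep the shorter one. All these cycles have length at least $\gamma(N)$, so the procedure stops at some $k<k_0$.

Call the result $\mathcal A$ and put $\bar\rho=\alpha_k$. The cycle $\mathcal A$ consists of at most $k_0+1$ segments of $\Omega$. By (e) and the density of $\mathcal B$, some step of $\mathcal B$ is at distance at least $\bar\rho e^{N/k_0}/10$ from $\mathcal A$.

Replace $\mathcal A$ and $\mathcal B$ by the periodic processes with the same words. This moves each point by at most $C\bar\rho$. Whenever we apply (P1), (d) or the definition of $\gamma$, we move the points back to $\Lambda$.

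Index the steps of the two cycles by a disjoint union $E$. Write them as $y_i=(x_i,u_i)$, and let $\sigma$ be the successor permutation, so that $f(y_i)=x_{\sigma i}$. Give an index the weight $\kappa_i=|\mathcal B|$ if it belongs to $\mathcal A$, and $\kappa_i=-|\mathcal A|$ otherwise. The weights are $\sigma$-invariant integers, and

$$|\kappa_i|\le|E|\le2C_0\gamma(N)=e^{o(N)}.$$

We need four properties of this configuration.

*Multiplicity.* A ball of radius $\eta$ contains the states of at most $C$ indices. Indeed, returns to it along either cycle take at least $\gamma(N)$ steps.

*Clusters.* A $\rho$-cluster is a class of the equivalence relation on $E$ generated by $d(y_i,y_j)\le\rho$. For $\rho\le\eta^2$ it has at most $C$ elements and diameter at most $C\rho$. Let $\rho_0$ be the least $\rho$ for which all $\rho$-clusters have weight zero. Then

$$c\bar\rho e^{N/k_0}\le\rho_0\le\eta^2.\tag{2.10}$$

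For the lower bound, consider the cluster of the step of $\mathcal B$ that is far from $\mathcal A$. For the upper bound, apply (P1) to both cycles and to an $\eta^2$-cutoff of an $\eta^2$-cluster. The weight of this cluster is an integer of modulus at most $C|E|^2\eta^{-2q}\bar\rho^{1/2}<1$.

By the minimality of $\rho_0$, some $\rho_0$-cluster contains a set $S$ of nonzero weight whose distance from $E\setminus S$ is at least $\rho_0$.

*Junctions.* An ordered pair $(i,j)$ with $u_i\ne u_j$ is a *splitting* if $d(x_i,x_j)\le\eta$, and a *merging* if $d(x_{\sigma i},x_{\sigma j})\le\eta$. The total number of splittings and mergings, called junctions, is at most a constant $J_0$.

To see this, cut the cycles into at most $C$ pieces of length at most $\gamma(N)/5$. Suppose one pair of pieces carries two junctions of the same kind, $(i,j)$ and $(\sigma^ki,\sigma^lj)$. If $kl>0$, the two stretches between them form a reduced $\eta$-loop with one turn. If $kl\le0$, they form an $\eta$-cycle. Both are excluded by (d).

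*Separation.* There are $m_0$ and $C_1$ such that, for $m_0\le m\le N/C_1$:

**(f)** *The endpoints of a nonempty reduced $\eta$-walk of length at most $m$, with steps among the $y_i$, are more than $e^{-C_1m}$ apart.*

Each turn of such a walk is a junction. If there are more than $J_0$ turns, two of the first $J_0+1$ are the same junction, and the part between them is a reduced $\eta$-loop. So a violation of (f) always yields a reduced $2e^{-C_1m}$-loop in $\Lambda$ with at most $J_0$ turns and length at most $m$. By (2.8), $\gamma(Cm)\ge2m$ for a suitable $C$. This contradicts (d) when $C_1=CK^{J_0}+1$.

**Step 6. Unfolding onto a tree.**

Let $F$ be the free group on $U$, with word length $|\cdot|$. Put $M=\lfloor c_1N\rfloor$, where $c_1>0$ is a small constant. On pairs $(i,w)\in E\times F$ with $|w|\le M$, allow the moves

$$(i,w)\leftrightarrow(\sigma i,wu_i),\qquad\qquad(i,w)\leftrightarrow(j,w)\ \text{ if }d(x_i,x_j)\le\rho_0.$$

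Fix $o\in S$. Let $R_\ell$ be the set of pairs reached from $(o,1)$ in at most $\ell$ moves.

For $(i,w),(j,w')\in R_\ell$, the states $x_i$ and $x_j$ are joined by a walk of length at most $2\ell$. Its jumps, including an initial and a final one, total at most $2\ell\rho_0$. By A2, cancelling two consecutive opposite steps with the same decision multiplies this total by at most $1/\lambda_0$. After all cancellations we have a reduced walk of length $|w^{-1}w'|$. For $\ell\le cN$, its jumps total at most $2\ell\rho_0\lambda_0^{-\ell}\le\eta$. Hence (f) gives, for $m_0\le m\le2M$,

$$w=w'\ \Rightarrow\ d(x_i,x_j)\le\eta,\qquad\quad 1\le|w^{-1}w'|\le m\ \Rightarrow\ d(x_i,x_j)\ge\tfrac12e^{-C_1m}.\tag{2.11}$$

In particular, each index occurs with at most one word, which we call its *label*.

Draw an arc $w\to wu$ whenever $(i,w),(\sigma i,wu)\in R_\ell$ for some $i$ with $u_i=u$. This makes the labels a subtree of the Cayley tree of $F$, rooted at $1$. Call a vertex *branching* if it has two outgoing or two incoming arcs. Distinct branching vertices give distinct junctions, so there are at most $J_0$ of them. All other vertices have degree at most two.

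Each sphere $|w|=k$ therefore contains at most $C$ labels. By (2.11) and the multiplicity bound, each label belongs to at most $C$ indices. Thus $|R_\ell|\le C_2M$, with $C_2$ independent of $c_1$. The sets $R_\ell$ grow strictly until they stabilize. If $c_1$ is small, they therefore stabilize within the range $\ell\le cN$. We work with the final set and its tree.

For an arc $a:w\to wu$, let $E_a$ be the set of indices with label $w$ and decision $u$, and put

$$\xi_a=\sum_{i\in E_a}\kappa_i\delta_{x_i}.$$

The set $E_a$ is a union of $\rho_0$-clusters, so $\xi_a$ has mass zero. If $|w|<M$, the indices labelled $w$ are partitioned by the sets $E_a$ of the outgoing arcs. They are also partitioned by the sets $\sigma E_a$ of the incoming arcs. Writing $u_a$ for the decision of $a$, we get

$$\sum_{a\text{ out of }w}\xi_a=\sum_{a\text{ into }w}f(\cdot,u_a)_*\xi_a,\qquad\lambda_0\|\xi_a\|\le\|f(\cdot,u_a)_*\xi_a\|\le\|\xi_a\|.\tag{2.12}$$

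The arc $1\to u_o$ carries $S$. Testing with the positive part of $\rho_0$ minus the distance to the states of $S$ shows that its measure has norm at least $\rho_0$.

**Step 7. A loop that violates (P2).**

Let $G$ be a large integer, independent of $N$, to be fixed at the end. The constants $C_3,C_4,C_5$ below do not depend on $G$. Since there are at most $J_0$ branching vertices, there is an integer $L$ with

$$\lfloor M/G^{J_0+1}\rfloor\le L\le M/G$$

such that no branching vertex satisfies $L<|w|\le GL$. Note that $L\ge cN$, so $|E|=e^{o(L)}$.

The arcs between the spheres of radii $L$ and $L+1$ are called *exits* or *entrances*, according to whether they point away from the root or towards it. Each extends to a directed path of $T=(G-1)L$ arcs between the spheres of radii $L$ and $GL$. Along this path, $\sigma$ maps the sets $E_a$ bijectively onto one another. Hence:

- For an exit $a$, all indices in $E_a$ make the same $T$ successive decisions.
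- For an entrance $a$, the set $\sigma E_a$ is a union of *groups*, namely the images under $\sigma^T$ of $\rho_0$-clusters. Each group has weight zero, and its states are within $C\rho_0\lambda^T$ of one another. In particular, $\|\xi_a\|\le C|E|\rho_0\lambda^T$.

Move away from the root, starting with the arc $1\to u_o$. By (2.12), at each vertex we can choose a next arc whose norm is at least $\lambda_0/(2|U|)$ times that of the previous one. We reach an exit or entrance $a_*$ with

$$\|\xi_{a_*}\|\ge\rho_0e^{-(C_3-1)L}.$$

If $G$ is large, $a_*$ must be an exit.

Let $V$ be the set of indices whose labels have length at most $L$. Form an undirected graph on $V$ with three kinds of links:

1. between $i$ and $\sigma i$, if both lie in $V$;
2. between indices of one $\rho_0$-cluster in $E_a$, for an exit $a\ne a_*$;
3. between indices of one group of an entrance.

Consider a component of this graph. Its indices with $\sigma i\notin V$ have the same total weight as its indices with $\sigma^{-1}i\notin V$, because the weights are $\sigma$-invariant. The latter set is a union of groups, so its weight is zero. The exits other than $a_*$ also contribute zero. Thus every component meets $E_{a_*}$ in a set of weight zero.

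Consequently some $i_0,j_0\in E_{a_*}$ lie in one component and satisfy

$$D:=d(x_{i_0},x_{j_0})\ge\frac{\|\xi_{a_*}\|}{C|E|}\ge\rho_0e^{-C_3L}.\tag{2.13}$$

Take a simple path in the graph from $j_0$ to $i_0$. It has at most $C$ links of the second and third kinds, since their endpoints have labels of length $L$. We turn it into a loop. A link of the first kind is a forward or backward step, and a link of the third kind is a jump. A link of the second kind, from $i$ to $j$, is replaced by a *detour*: $T$ forward steps from $i$, a jump, and $T$ backward steps ending at $j$. Finally, we close the path by a detour from $i_0$ to $j_0$. The payoff of a detour is the finite-difference analogue of $\psi\,(x_i-x_j)$, with $\psi$ as in (1.1).

Let $\zeta$ be the chain of this loop. The label returns to its initial value, so $\zeta(1)=0$. The loop consists of at most $C$ runs along the two cycles. Each run has length at most $N$ and repeats no index. There are at most $C$ nonzero jumps, each at most $C(\rho_0+D)\lambda^T$. Since $\Delta(y_i)\le C\bar\rho$, identity (2.4) gives

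$$|\zeta(g)|\le C(\rho_0+D)\lambda^T+CN\bar\rho.\tag{2.14}$$

It remains to bound $\|\zeta\|_*$ from below. Choose an integer $C_4$ with $\lambda^{C_4}\le e^{-C_3-1}$, require $G\ge C_4+2$, and put $\vartheta=\frac12e^{-C_1(C_4+2)L}$. Then $D\le\eta=o(\vartheta)$. Let $v$ be the Euclidean unit vector in the direction of $x_{i_0}-x_{j_0}$. Let $\chi$ be a $\vartheta/2$-cutoff of $\{y_{i_0},y_{j_0}\}$, and set

$$\varphi(x,u)=\langle v,x-x_{i_0}\rangle\,\chi(x,u).$$

Then $\operatorname{Lip}\varphi\le C$ and $\|\varphi\|_q\le C\vartheta^{-q}$. The steps of the loop contribute to $\zeta(\varphi)$ as follows.

- The only steps in $E_{a_*}$ are $y_{i_0}$ and $y_{j_0}$. They contribute $|x_{i_0}-x_{j_0}|\ge cD$.
- Any other step with label of length at most $(C_4+1)L$ differs from $i_0$ in its label or in its decision. By (2.11) it contributes zero.
- The remaining steps lie on detours and form pairs $y_{\sigma^ki},y_{\sigma^kj}$ of opposite signs, with $k>C_4L$. By (2.13) their total contribution is at most $C(\rho_0+D)\lambda^{C_4L}\le CDe^{-L}$ in modulus.

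Hence

$$\|\zeta\|_*\ge De^{-C_5L}.$$

By (2.10), (2.13) and $N\ge GL$, the right-hand side of (2.14) is at most

$$CDe^{C_3L}\big(\lambda^{(G-1)L}+e^{-GL/(2k_0)}\big).$$

Fix $G$ so large that this is $o(De^{-(C_5+1)L})$.

Now move the steps back to $\Lambda$. This changes $\zeta$ by at most $CN\bar\rho$ in the norm $\|\cdot\|$. We obtain a signed sum $\zeta'$ of at most $C$ segments of $\Omega$, of lengths at most $N$, with

$$\|\zeta'\|_*\ge e^{-CN},\qquad|\zeta'(g)|\le e^{-L}\|\zeta'\|_*\le e^{-cN}\|\zeta'\|_*.$$

This happens for infinitely many $N$, and $\Omega$ has zero entropy, so (P2) is contradicted.

Thus $\Omega$ is a single periodic orbit. The states within its least period are distinct, since otherwise $\Omega$ would contain a shorter orbit. Hence the support of $\mu$ determines the orbit, which is therefore the same for every $h$. $\square$

The next corollary translates the theorem into the language of optimal control. Recall from [11] that a Borel subset of a Banach space is *prevalent* if some compactly supported probability measure gives measure one to each of its translates.

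**Corollary 2.4.** *Let A1 hold and let the problem be cyclic, with periodic sequence $\mathbf u^*$.*

*(i) There is a finite set of controls that contains a weakly overtaking optimal control for every initial state.*

*(ii) Every weakly overtaking optimal control eventually coincides with a shift of $\mathbf u^*$.*

*(iii) Every weakly overtaking optimal control, and every control maximizing $J^\omega$ on a finite horizon, consists of at most $C$ blocks of $\mathbf u^*$ and at most $C$ further decisions. Here $C$ is independent of $x_0$ and $\omega$.*

*(iv) If $(f_i,g_i)\to(f,g)$ uniformly, with uniform constants in A1 and bounded $\operatorname{Lip}g_i$, then for large $i$ the problem $(f_i,g_i)$ is cyclic with the same $\mathbf u^*$.*

*Moreover, under A1–A3 the cyclic payoffs form an open and dense subset of $C^r(Q\times U)$ for $1\le r\le\infty$. This subset is prevalent for $r<\infty$.*

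*Proof.* Let $p$ be the period of $\mathbf u^*$. Call an instant $k$ of a process *regular* if the block $u_k\dots u_{k+p}$ occurs in $\mathbf u^*$. On an interval of regular instants the control follows a shift of $\mathbf u^*$.

There are $N_0\ge p$ and $\delta>0$ such that $k\ge N_0$ is regular whenever

$$\sum_{|j-k|\le N_0}\Delta(z_j)<\delta.$$

Otherwise a passage to the limit would give a sequence in $\Omega$ with an irregular instant. By (2.4),

$$J^\omega(\mathbf z)=(\omega+1)\beta+h(x_0)-h(x_{\omega+1})-\sum_{k=0}^\omega\Delta(z_k).\tag{2.15}$$

Compare an optimal process, in either sense, with a process along which $\Delta=0$. This shows that its total $\sum\Delta(z_k)$ is at most $\max h-\min h$. The number of its irregular instants is therefore uniformly bounded, which proves (ii) and (iii).

For a process $\mathbf z^*$ along which $\Delta=0$, all instants $k\ge N_0$ are regular. So only finitely many controls occur in such processes. Let $\mathbf z$ be a competitor. If $\sum\Delta(z_k)=\infty$, then $J^\omega(\mathbf z)-J^\omega(\mathbf z^*)\to-\infty$. Otherwise both controls eventually follow shifts of $\mathbf u^*$, and $h$ has the same Cesàro limit along both trajectories. By (2.15), the difference then has a nonpositive Cesàro limit, hence a nonpositive lower limit. This proves (i).

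In (iv), normalized solutions of (2.3) are equi-Lipschitz, and their limits solve (2.3) for $(f,g)$. If the corresponding subshifts contained sequences with an irregular instant for infinitely many $i$, the same would be true of a subshift $\Omega$ of $(f,g)$. This is impossible.

Openness follows from (iv). Theorem 2.3 gives prevalence, and hence density, for each finite $r$. Density in $C^\infty$ follows from these facts by polynomial approximation. $\square$

We now turn to Assumption A3. The arguments for (ii) and (iii) below follow those used for self-similar sets in [8].

**Lemma 2.5.** *Assumption A3 holds in each of the following cases.*

*(i) A1 and A2 hold, and the sets $f(X,u)$ are pairwise disjoint.*

*(ii) A1 holds, $X$ has interior points, and $f(x,u)=A_ux+b_u$ with algebraic entries.*

*(iii) $X$ is convex and $f(x,u)=\tau\Phi(x,u)+(1-\tau)b_u$, for almost every $\tau\in(0,1)$. Here the points $b_u\in X$ are distinct, and $\Phi:Z\to X$ is real analytic near $X$, satisfies A2, and has $\|\Phi'_x\|<1$ on $X$.*

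*Proof.* (i) The histories of two distinct states on a trajectory of period $\ell$ differ within the last $\ell$ decisions. Just after the last difference the states are at least $c$ apart. By A2 their final distance is at least $c\lambda_0^\ell$.

(ii) By A1, every product of the matrices $A_u$ has spectral radius below 1. By Cramer's rule, a coordinate of the difference of two such states is a quotient of two integer polynomials in the data. Their degrees are at most $C\ell$, and the sums of the moduli of their coefficients are at most $e^{C\ell}$. The denominator is at most $e^{C\ell}$ in modulus. By Liouville's inequality, a nonzero numerator is at least $e^{-C\ell}$ in modulus.

(iii) For $\tau$ in a small complex neighborhood of $[0,1]$, the maps $f(\cdot,u)$ contract a fixed complex neighborhood of $X$ into itself. So the states $x_0(\mathbf u,\tau)$ are uniformly bounded holomorphic functions of $\tau$.

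If $u_{-1}\ne u'_{-1}$, some coordinate $\phi$ of $x_0(\mathbf u,\cdot)-x_0(\mathbf u',\cdot)$ satisfies $|\phi(0)|\ge c$. Such functions form a normal family with no zero limit. They therefore have a uniformly bounded number of zeros $\tau_i$ near $[0,1]$, and satisfy $|\phi(\tau)|\ge c\prod|\tau-\tau_i|$ on $[0,1]$. Hence the set where $|\phi|<\varepsilon$ has measure at most $C\varepsilon^c$.

Sequences of period $\ell$ give at most $|U|^{2\ell}$ pairs $\mathbf u,\mathbf u'$. Apply the Borel–Cantelli lemma with $\varepsilon=e^{-C'\ell}$ and $C'$ large, and conclude as in (i). $\square$

**Corollary 2.6.** *Let $X$ be a convex body and $1\le r\le\infty$. Consider the $C^r$ pairs $(f,g)$ for which each $f(\cdot,u)$ is an embedding of $X$ into its interior with $\|f'_x\|<1$. The cyclic problems form an open and dense set among them.*

*Proof.* Openness is Corollary 2.4 (iv). For density, approximate $f$ by a polynomial map $\Phi$ of the same class. Apply Lemma 2.5 (iii) with $\tau$ close to 1, and then perturb $g$ using Corollary 2.4. $\square$

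For these problems the series (1.1) converges geometrically. By Corollary 2.4 (ii), the adjoint sequence of [1] approaches a periodic one along every optimal process.

We do not know whether A2 or A3 can be omitted from Theorem 2.3.

## 3. Examples

The first example describes systems with overlaps to which the results apply. The second shows that neither typicality nor contraction can be dropped.

**Example 3.1.**

We add depreciation and an indivisible decision to the dynamics of Halkin's example [1, Example 3.1]:

$$x_{k+1}=\alpha\,\big(x_k+(1-x_k)u_k\big),\qquad x_k\in[0,1],\quad u_k\in\{0,v\},$$

where $\alpha,v\in(0,1)$ are rational. One may read $x_k$ as a market share and $u_k=v$ as the decision to run a campaign.

The slopes of the two maps are $\alpha$ and $\alpha(1-v)$, so A1 and A2 hold. A3 follows from Lemma 2.5 (ii). Both maps preserve the interval $[0,\bar x]$ between their fixed points, where $\bar x=\alpha v/(1-\alpha+\alpha v)$. If $\alpha(2-v)>1$, its images $[0,\alpha\bar x]$ and $[\alpha v,\bar x]$ overlap in an interval.

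The local maximum condition excludes no control in this model. Corollary 2.4 shows that, for a typical smooth profit function, every optimal advertising plan ends in the same periodic schedule, whatever the initial share. No concavity is needed.

The same conclusion holds for

$$x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U,$$

whenever $U\subset\mathbb Q^m$ is finite, $A$ and $B$ are rational, and all eigenvalues of $A$ have modulus in $(0,1)$. For $X$ one takes a large ball in a norm in which $A$ is a contraction.

**Example 3.2.**

Let $X=[0,1]$, $U=\{0,1\}$ and $f(x,u)=(x+2u)/3$, so that A1–A3 hold. Take a subshift $\Omega_0$ without periodic sequences, for instance a Sturmian one. Let $g\le0$ be a $C^\infty$ function that vanishes exactly on the compact set $\Lambda_0=z_0(\Omega_0)$.

From a state in $s(\Lambda_0)$ the total payoff zero is attainable. In this system the state determines the history, so no periodic process lies in $\Lambda_0$. Every eventually periodic control therefore has total payoff $-\infty$ and is not optimal. Thus exceptional smooth payoffs exist.

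Now let $X$ be the unit circle in $\mathbb R^2$ and $U=\{-1,1\}$, and let both maps $f(\cdot,u)$ be the same irrational rotation. Then A2 and A3 hold, but A1 does not. Let $g$ be any payoff within $1/4$, in the uniform norm, of $ux^{(1)}$, where $x^{(1)}$ is the first coordinate.

An optimal control maximizes $g(x_k,\cdot)$ at each instant. So $u_k=1$ when $x_k^{(1)}>1/2$, and $u_k=-1$ when $x_k^{(1)}<-1/2$. The states are dense in the circle along every arithmetic progression of instants. Hence, for this open set of payoffs, no optimal control is eventually periodic.
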